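# Limits of Model Sorting: A Second-Order Law for the Excess Order of Nested Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The S-NER method of Hajiani and Seyfe builds a nested family of linear models, one feature at a time, aiming at the most parsimonious model that contains the risk minimizer. We determine how much can be gained by changing the sorting rule. We use the model of their experiments, with growing sparsity: $n$ Gaussian observations, $L=\lceil n^d\rceil$ features, $K$ coefficients equal to $\pm1$, and noise variance $\sigma^2$. Let $F$ count the false features in the first model that contains the support. Every sorting rule, whatever its score and computational cost, satisfies with high probability
$$\sqrt{2\log\frac{L}{F+1}}\le\sqrt{\frac{n}{K+\sigma^2}}+\sqrt{\log\log L}+o(1).$$
S-NER and orthogonal matching pursuit attain this bound over an explicit range of parameters. At sufficiently high signal-to-noise ratio, the threshold for passing through the true model is therefore
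$$n=(K+\sigma^2)\big(\sqrt{2\log L}-\sqrt{\log\log L}+o(1)\big)^2 .$$
A first-order lower bound also holds for arbitrary coefficients and for exhaustive search over groups of $o(\log L)$ features.

## 1. Introduction

Small models are cheaper to store and evaluate than large ones, but there are too many subsets of features to try them all. A common remedy is to arrange some of them in a nested family and select only the order of the model. The result can be no better than the best member of that family.

Hajiani and Seyfe [1] call the construction of the family *model sorting*. Their sorted nested empirical risk (S-NER) method repeatedly adds the feature that most reduces the minimum empirical risk. Under squared loss, this is the ordering of forward regression. Their guarantee applies beyond an unspecified sample size. In their simulations, S-NER is more accurate than orthogonal matching pursuit (OMP) and least angle regression (LARS), even when those methods are told $K$.

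Earlier sharp results concern particular rules. Tropp and Gilbert [2] showed that $O(K\log L)$ Gaussian observations suffice for OMP. Fletcher and Rangan [3] obtained the sufficient condition $(2+\varepsilon)K\log(L-K)$ at high signal-to-noise ratio (SNR). Wainwright [4] proved that the same constant is necessary and sufficient for the Lasso. Closest to our question, Su [5] located the first false feature of forward regression, LARS and the Lasso when $K$ is at least proportional to $n$.

Barriers for classes of algorithms, such as local search [6] and low-degree polynomials [7], are known at the scale $K\log(L/K)$. They cannot explain a failure near $2K\log L$, because noiseless basis pursuit already succeeds near $2K\log(L/K)$ [8].

This leaves a natural question. Can a better loss, a Bayesian score, or some expensive rule yet to be invented produce a more parsimonious nested family than S-NER? We answer it with three results.

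1. We bound the number of false features from below for every sorting rule, including the second-order term (Theorem 7).
2. We extend the leading term to arbitrary coefficients and to expansion by groups (Theorem 9).
3. We prove a matching upper bound for S-NER and OMP (Theorem 10). This gives a zero–one law for exact selection, attained without knowing $K$ or $\sigma$ (Corollary 11). To our knowledge, the second-order term is new even for OMP alone.

Section 2 fixes the model, and Section 3 defines model sorters. Sections 4 and 5 give the lower and upper bounds. Section 6 applies them to the comparison made in [1], and Section 7 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

Let the feature vectors $x_1,\dots,x_L$ and the noise vector $w$ be independent with law $\nu=\mathcal N(0,I_n)$. The response is
$$y=\sum_{j\in S}\theta_jx_j+\sigma w,\qquad |S|=K,\quad\theta_j\ne0,\quad \sigma\ge0 .$$
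Features in $S$ are *true*, and the others are *false*. As in [1], $L=\lceil n^d\rceil$, and we fix $d>1$. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. Inequalities are asserted for large $n$. We write $\Phi$ for the standard normal distribution function and $[L]=\{1,\dots,L\}$.

Except in Theorem 9, we assume that $\theta_j\in\{-1,1\}$ on $S$. We put
$$v=K+\sigma^2,\qquad a=\sqrt{n/v},\qquad g=\sqrt{\log\log L},\qquad f(\delta)=Le^{-(a+g+\delta)^2/2},$$
and assume that
$$\frac{a^2}{2\log L}\to\alpha\in(0,\infty),\qquad \frac K{\sigma^2}\to\lambda\in(0,\infty]. \tag{1}$$
Thus $\lambda$ is the SNR, the noiseless case is included, and $K\asymp v\asymp n/\log L=L^{1/d+o(1)}$.

For $J\subseteq S$, let $u_J=y-\sum_{j\in S\setminus J}\theta_jx_j$ and $v_J=\sigma^2+\sum_{j\in J}\theta_j^2$. Given $y$ and all features outside $J$, the features in $J$ are jointly Gaussian, with
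$$\mathbb E x_j=\theta_ju_J/v_J,\qquad \operatorname{Cov}(x_j,x_l)=(\mathbb I\{j=l\}-\theta_j\theta_l/v_J)I_n. \tag{2}$$

We use two forms of Gaussian hypercontractivity. Let $Q=\mathcal N(\mu,\tau^2I_n)$, and let $Q'=\mathcal N(\mu+\tau\rho Z,\tau^2(1-\rho^2)I_n)$ with $Z\sim\nu$. For every Borel set $A$, the inequalities of Nelson [9] and Borell [10] give, respectively,
$$\mathbb E\,Q'(A)^{r}\le Q(A)^{r/p}\quad\text{if }1<p\le r,\ \ \rho^2\le\frac{p-1}{r-1}, \tag{3}$$
$$\mathbb E\,Q'(A)^{-r}\le Q(A)^{-r/p}\quad\text{if }0<p<1,\ r>0,\ \ \rho^2\le\frac{1-p}{1+r}. \tag{4}$$

**Lemma 1.** *If $Q=\mathcal N(\mu,(1-h)I_n)$ with $0\le h\le1/2$, then every Borel set $A$ satisfies*
$$Q(A)\le\Phi\big(\Phi^{-1}(\nu(A))+\|\mu\|\big)+h\sqrt n .$$

*Proof.* For $h=0$, this is the Neyman–Pearson lemma. In general, the relative entropy of $Q$ with respect to $\mathcal N(\mu,I_n)$ is $\frac n2(-\log(1-h)-h)\le nh^2/2$. Apply Pinsker's inequality. ∎

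## 3. Concepts and Definitions

We keep the structure of Algorithm 1 of [1] and allow any criterion in place of the empirical risk. The result is an instance of the adaptive priority algorithms of Borodin, Nielsen and Rackoff [11].

**Definition 2 (Model Sorter).** At each step, a model sorter forms a strict total order on $\mathbb R^n$ and picks the highest-ranked remaining feature. The order may be any jointly Borel function of $y$ and the sequence of feature vectors already picked.

A real-valued score with lexicographic tie-breaking gives such an order. The sorter may know $K$ and $\sigma$, but it does not see feature indices. Randomized sorters are covered by conditioning on their seed.

Examples include S-NER with any loss, OMP, LARS, marginal screening, and the order of first entry into the Lasso path. A ranking by the coefficients of a joint fit to all $L$ features is in general not a sorter.

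**Definition 3 (Excess Order).** Let $I_0=\emptyset\subset I_1\subset\cdots$ be the feature sets produced by a sorter. Its excess order $F$ is the number of false features in the first $I_k$ that contains $S$.

The most parsimonious member of the family containing the risk minimizer thus has order $K+F$. If $F>0$, no stopping test can return $S$.

We will also run a sorter on a smaller *pool* of features, always keeping the same response $y$.

**Lemma 4.** *Deleting features that are not picked in the first $k$ steps does not change those steps.*

*Proof.* By induction, the history and the ranking at each step are unchanged, and the winner is still available. ∎

**Definition 5 (Swept Region).** The region swept by a run is the set of $x\in\mathbb R^n$ that, at some step of the run, rank above the feature picked at that step.

A feature that has not yet been picked lies outside the region swept so far. The next bound is the sample compression argument of Littlestone and Warmuth [12].

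**Lemma 6.** *Let $1\le m\le K$ and $1\le f\le L/2-K$. Stop a sorter at its $m$-th true pick or its $f$-th false pick, whichever comes first. With probability at least $1-L^{-f}$, its swept region $B$ satisfies $\nu(B)\le4f\log L/L$.*

*Proof.* There are at most $L^f$ possible sets $U$ of false picks. If $U$ is the actual set, Lemma 4 shows that $B$ is the region swept on the pool $S\cup U$. For fixed $U$, that region is independent of the other false features, of which there are at least $L/2$. If its measure exceeds $4f\log L/L$, they all avoid it with probability at most $L^{-2f}$. ∎

## 4. Lower Bounds for Model Sorting

### 4.1 Expansion by One Feature

The following theorem is our main result.

**Theorem 7.** *Assume (1) and fix $\delta>0$. Every sequence of model sorters satisfies $F\ge\lfloor f(\delta)\rfloor$ whp. Moreover, whp these false picks occur before $K/(g^2\sqrt{\log L})$ true features have been picked.*

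*Proof.* See Appendix A. ∎

A heuristic explains the term $g$. Suppose a small fraction $\varepsilon$ of the true features has been fitted. The normalized correlation of a remaining true feature with the residual is then roughly $\mathcal N(a+ca\varepsilon,1)$, while that of a false feature is $\mathcal N(0,1)$. Recursions of this kind appear in the decoder of Joseph and Barron [13].

The gain $ca\varepsilon$ is negligible until $\varepsilon\approx1/\sqrt{\log L}=e^{-g^2/2}$. To collect that fraction, a sorter must accept correlations down to $a+g$. This admits about $f(0)$ false features.

The proof must exclude a rule that aims at a fresh region after each pick and exploits the dependence of the true features given $y$. It shows that making $m$ true picks requires sweeping a total conditional probability of order $m/K$. Inequality (4) then shows that a region, once swept, cannot lose its conditional probability quickly. The whole run is therefore subject to a single Neyman–Pearson bound.

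### 4.2 Expansion by Groups

Hajiani and Seyfe also expand models by groups of features. Choosing the best group at each step lets a sorter look ahead.

**Definition 8 (Group Sorter).** A $b$-sorter ranks all nonempty sets of at most $b$ remaining feature vectors and adds the highest-ranked set. The ranking comes from a total order on sets of vectors that is a jointly Borel function of $y$ and the groups already added.

Definition 3 and Lemma 4 apply without change.

**Theorem 9.** *Let the coefficients be arbitrary, with $K\le n$. Fix $0<\alpha<1$, and suppose that some nonempty $W\subseteq S$ satisfies*
$$n\max_{j\in W}\theta_j^2\le2\alpha\Big(\sigma^2+\sum_{j\in W}\theta_j^2\Big)\log L .$$
*If $b=o(\log L)$ and $0\le\varphi<1-\alpha$, then every sequence of $b$-sorters satisfies $F\ge L^{\varphi}$ whp.*

*Proof.* See Appendix B. ∎

For coefficients $\pm1$, the choice $W=S$ recovers the exponent of $f(0)=L^{1-\alpha+o(1)}$. Even a superpolynomial search over groups therefore leaves this exponent unchanged.

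## 5. Optimality of S-NER in Linear Regression

Let $P_I^\perp$ project onto the orthogonal complement of the features in $I$. Put $r_I=P_I^\perp y$ and
$$z_j(I)=\frac{\langle x_j,r_I\rangle}{\|r_I\|},\qquad \tilde z_j(I)=\frac{\sqrt n\,z_j(I)}{\|P_I^\perp x_j\|}.$$
The minimum empirical risk is $R_{emp}(I)=\|r_I\|^2/n$. Adding feature $j$ reduces it by $\tilde z_j(I)^2R_{emp}(I)/n$, the *successive empirical excess risk* (SEER) of [1]. Hence S-NER maximizes $|\tilde z_j|$, whereas OMP maximizes $|z_j|$.

**Theorem 10.** *Assume (1), with*
$$\alpha>1-1/d,\qquad \sqrt{\alpha(1+\lambda)}-\sqrt\alpha>1/\sqrt d. \tag{5}$$
*For every fixed $\delta>0$, the orderings of S-NER and OMP satisfy $F<f(-\delta)$ whp.*

*Proof.* See Appendix C. ∎

The first condition in (5) keeps the excess order below the sample size. The second ensures that the last true features are not hidden by noise, and it always holds when $\sigma=0$.

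**Corollary 11 (Zero–One Law for Model Sorting).** *Assume (1), fix $\delta>0$, and let $a^*=\sqrt{2\log L}-\sqrt{\log\log L}$.*

1. *If $a\le a^*-\delta$, then for every sorter, whp no member of its nested family equals $S$.*
2. *Suppose $a\ge a^*+\delta$ and $\lambda>2/\sqrt d+1/d$. Then S-NER returns $S$ whp, if it accepts an expansion exactly when the SEER exceeds*
$$\gamma_k=\big(\sqrt{2\log L}+(\log L)^{-1/4}\big)^2R_{emp}(I_{k-1})/n .$$

*Proof.* In the first case $f(\delta)\ge1$, so Theorem 7 applies.

In the second case, $\alpha\ge1$, condition (5) holds, and $f(-\delta)\le1$. Hence $F=0$ whp. By (12) in Appendix C, each of the first $K$ picks has $|\tilde z_j|\ge\sqrt{2\log L}+\delta/3$ and is accepted.

It remains to show that the next expansion is rejected. If $\sigma=0$, its SEER is zero. If $\sigma>0$, the variables $z_j(S)$, $j\notin S$, are standard normal, so whp all are at most $\sqrt{2\log L}$ in absolute value. Also, whp $\|P_S^\perp x_j\|=\sqrt{n-K}+O(\sqrt{\log L})$ for all $j\notin S$. Thus $\max_j|\tilde z_j(S)|\le\sqrt{2\log L}+O((\log L)^{-1/2})$, which is below the threshold. ∎

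This stopping test has the form used for OMP in [3]. It needs neither $K$, nor $\sigma$, nor cross-validation.

## 6. Applications

The experiments in [1] take $d=1.3$ and include an SNR of 6 dB. Then $\lambda\approx3.98$ exceeds $2/\sqrt d+1/d\approx2.52$, so Corollary 11 applies as $K$ grows. Unaided S-NER, OMP aided with $K$, and the best possible aided sorter have the same threshold, up to $o(1)$ in $a$. This does not contradict the gains reported at $K=5$, but it limits how they can scale.

Those experiments also delete features with small fitted weights after sorting. This step leaves the nested family, and it can change the leading constant.

**Corollary 12 (Effect of Pruning).** *Assume (1), with $\sigma=0$ and $1-1/d<\alpha<1$. Every sorter with any stopping rule fails to return $S$ whp. In contrast, running S-NER or OMP until the residual vanishes and deleting the zero coefficients returns $S$ whp.*

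*Proof.* The first claim follows from Corollary 11. By Theorem 10, whp the first $I_k\supseteq S$ has fewer than $n$ features. Almost surely, it is then the first model with zero residual and its features are linearly independent. Its fitted coefficients are therefore exact. ∎

Without noise, pruning thus reduces the required sample size by a factor of at least $d/(d-1)$, which is $13/3$ at $d=1.3$. Changing the sorting rule reduces it by a factor of at most $1+o(1/\sqrt{\log L})$.

## 7. Conclusion

Under (5), the least excess order that a model sorter can achieve is
$$L\exp\Big\{-\tfrac12\Big(\sqrt{n/(K+\sigma^2)}+\sqrt{\log\log L}+o(1)\Big)^2\Big\},$$
rounded down, and S-NER achieves it. The results are asymptotic, and the error term decays slowly. For groups and unequal coefficients, we have proved only a first-order lower bound. Whether looking ahead changes the second-order term remains open.

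## Appendix A. Proof of Theorem 7

Put $f=\lfloor f(\delta)\rfloor$, which we may assume is positive, and let
$$m=\Big\lfloor\frac{K}{g^2\sqrt{\log L}}\Big\rfloor,\qquad q=\frac{e^{-\delta g/4}}{\sqrt{\log L}} .$$
Stop the run as in Lemma 6, and let $B$ be its swept region. We show that whp the run is not stopped by its $m$-th true pick.

**Step 1: The swept region has small conditional probability.** For $T\subset S$ with $|T|=t\le m$, define
$$v_t=v-t,\qquad\mu_T=u_{S\setminus T}/v_t,\qquad Q_T^\pm=\mathcal N\big(\pm\mu_T,(1-1/v_t)I_n\big).$$
The vector $\sqrt{v_t}\,\mu_T$ is standard Gaussian, and there are at most $(eK/m)^m$ sets $T$. By Gaussian concentration, whp all of them satisfy
$$\|\mu_T\|\le\frac{\sqrt n+2\sqrt{m\log(eK/m)}}{\sqrt{v-m}}=a+o(1).$$
Here we used $am/v=O(g^{-2})$ and $m=o(K)$.

Since $a\asymp\sqrt{\log L}$, Lemma 6 gives $\Phi^{-1}(\nu(B))\le-(a+g+\delta)+o(1)$ whp. By Lemma 1, there is therefore an event $\mathcal G$ of probability $1-o(1)$ on which
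$$Q_T^\pm(B)\le\Phi(-g-\delta/2)+O(\log L/\sqrt n)\le q\quad\text{whenever }|T|\le m. \tag{6}$$

**Step 2: Fixing the sequence of true picks.** Fix distinct $i_1,\dots,i_m\in S$. Let $E$ be the event that the stopped run picks these true features in this order. Let $\mathcal F_t$ be generated by $y$, all false features, and $x_{i_1},\dots,x_{i_t}$. Write $Q_t^\pm$ for $Q^\pm_{\{i_1,\dots,i_t\}}$. By (2), the law of $x_{i_{t+1}}$ given $\mathcal F_t$ is $Q_t^\pm$, with the sign of $\theta_{i_{t+1}}$.

For $t<m$, define an $\mathcal F_t$-measurable total order $\prec_t$ as follows. Run the sorter, without stopping, on the pool consisting of all false features and $i_1,\dots,i_t$. Consider only the steps after the last of these true features is picked, or all steps if $t=0$. Let $\kappa(x)$ be the first such step at which $x$ ranks above the pick. If there is none, let $\kappa(x)$ be the step following the last one. Put $x\prec_tx'$ if $\kappa(x)<\kappa(x')$, or if these steps coincide and $x$ ranks above $x'$ there.

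Define, on the whole probability space,
$$B_0=\emptyset,\qquad B_{t+1}=B_t\cup\{x:x\prec_tx_{i_{t+1}}\}.$$
On $E$, Lemma 4 shows that the auxiliary run agrees with the actual run until just before $i_{t+1}$ is picked. So on $E$, the set $B_t$ is the region swept through the $t$-th true pick. In particular, $x_{i_{t+1}}\notin B_t$ and $B_m=B$.

**Step 3: Making $m$ true picks requires sweeping enough probability.** Let
$$\xi_t=Q_t^\pm(B_{t+1}\setminus B_t),$$
with the sign of $\theta_{i_{t+1}}$.

Under any atomless law and Borel total order, the probability of the set of predecessors of a random point is uniform on $[0,1]$. Indeed, its $k$-th moment is $1/(k+1)$ by exchangeability. Apply this to $Q_t^\pm$ conditioned on $B_t^c$. Given $\mathcal F_t$, the law of $\xi_t$ restricted to the event $\{x_{i_{t+1}}\notin B_t\}$ then has density at most one. Hence, for $\ell>0$,
$$\mathbb E\big[e^{-\ell\xi_t}\,\mathbb I\{x_{i_{t+1}}\notin B_t\}\mid\mathcal F_t\big]\le1/\ell .$$
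Iterating and taking $\ell=m/s$ gives, for every $s>0$,
$$\mathbb P\Big(E,\ \sum_{t<m}\xi_t\le s\Big)\le(es/m)^m. \tag{7}$$

**Step 4: Swept probability is lost slowly.** Bounding $\xi_t$ by the sum over both signs and telescoping, we get
$$\sum_{t<m}\xi_t\le\sum_\pm\Big\{Q_m^\pm(B_m)+\sum_{t<m}\big[Q_t^\pm(B_{t+1})-Q_{t+1}^\pm(B_{t+1})\big]\Big\}. \tag{8}$$

Fix a sign and suppress it. The set $B_{t+1}$ depends on the new feature, so we approximate it by $\mathcal F_t$-measurable sets. For $c\in\{L^{-2},2L^{-2},\dots,1\}$, let
$$D_c=B_t\cup\big\{x:\ Q_t(B_t\cup\{x':x'\prec_tx\})\le c\big\}.$$
The uniformity in Step 3 gives $Q_t(D_c)=\max\{c,Q_t(B_t)\}$. Moreover, $D_c\subseteq B_{t+1}$ whenever $c<Q_t(B_{t+1})$. Put $\beta_c=Q_t(D_c)$ and $\beta_c'=Q_{t+1}(D_c)$.

By (2), given $\mathcal F_t$, the mean of $Q_{t+1}$ is Gaussian. It is centered at the mean of $Q_t$ and has covariance $I_n/(v_tv_{t+1})$. Thus $(Q_t,Q_{t+1})$ has the form required in (4), with $\rho=1/v_{t+1}\le2/v$. Take
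$$r=v\sqrt{\log L},\qquad p=1-4(1+r)/v^2 .$$
Then $r(1/p-1)\le5\log L$, so (4) gives
$$\mathbb E\big[(\beta_c/\beta_c')^r\beta_c^{5\log L}\mid\mathcal F_t\big]\le1 .$$

Let $Y_t$ be one plus the sum of $(\beta_c/\beta_c')^r\beta_c^{5\log L}$ over both signs and all $c$. Then $Y_t$ is $\mathcal F_{t+1}$-measurable and $\mathbb E[Y_t\mid\mathcal F_t]\le L^3$. By Markov's inequality for the product, except with probability $L^{-2m}$,
$$\sum_{t<m}\log Y_t\le5m\log L. \tag{9}$$

Now work on $E\cap\mathcal G$. If $Q_t(B_{t+1})>L^{-2}$, choose the largest grid point $c<Q_t(B_{t+1})$. By (6), $\beta_c\le q<1/e$, and therefore
$$\begin{aligned}Q_t(B_{t+1})-Q_{t+1}(B_{t+1})&\le L^{-2}+\beta_c-\beta_c'\le L^{-2}+\beta_c\log(\beta_c/\beta_c')\\&\le L^{-2}+\frac qr\big(\log Y_t+5\log L\,\log(1/q)\big).\end{aligned}$$
The final bound holds trivially if $Q_t(B_{t+1})\le L^{-2}$. We have $1\le\log(1/q)\le g^2$ and $m\log L/r\le g^{-2}$. So (6), (8) and (9) imply
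$$\sum_{t<m}\xi_t\le2\big(q+mL^{-2}+10q\big)\le23q .$$

**Step 5: Summing over sequences.** By (7), $\mathbb P(E\cap\mathcal G)\le L^{-2m}+(23eq/m)^m$. There are at most $K^m$ sequences. The run is therefore stopped by its $m$-th true pick with probability at most
$$\mathbb P(\mathcal G^c)+L^{-m}+(23eKq/m)^m .$$
This tends to zero, because $Kq/m=O(g^2e^{-\delta g/4})\to0$. ∎

## Appendix B. Proof of Theorem 9

Rescale so that $\max_W|\theta_j|=1$. In this appendix, $v=v_W\ge n/(2\alpha\log L)$. Fix $\psi\in(\varphi,1-\alpha)$ and $\eta\in(0,1/4)$ with $\alpha/(1-2\eta)<1-\psi$. Put
$$f=\lceil L^\varphi\rceil,\qquad m=\lfloor n/\log^6L\rfloor,\qquad M=2m,\qquad D=\lceil\log_2(8M)\rceil .$$
Stop each run once it has picked at least $m$ features of $W$ or at least $f$ false features. Let $C(V)$ be the set picked from the pool $V$, so that $|C(V)\cap W|\le M$.

It suffices to find a constant $c>0$ such that
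$$\mathbb P(i\in C([L]))\le L^{-c}\quad\text{for every }i\in W. \tag{10}$$
Indeed, whp we then have $|C([L])\cap W|\le|W|L^{-c/2}<\min\{m,|W|\}$. So the run picks $f$ false features before it covers $S$.

**Step 1: Random hidden sets.** Fix $i\in W$. Independently of the data, draw independent uniform variables $\omega_j\in[0,1]$ for $j\in W\setminus\{i\}$. Let
$$G_\ell=\{j:\omega_j\le(1-\eta)2^{-\ell}\},\qquad m_\ell=8DM2^{-\ell},\qquad0\le\ell\le D .$$

For $U\subseteq G_\ell$, put $J=\{i\}\cup(G_\ell\setminus U)$. Define the pool $V_\ell(U)=[L]\setminus J$ and the variance $v_\ell(U)=v_J$. Let $Q_{\ell,U}$ be the law (2) of $x_i$ given $y$ and the features in this pool.

All these pools contain $R=V_0(\emptyset)$. For a pool $V\supseteq R$, let $A(V)$ consist of the points $x$ with the following property. At some step of the stopped run on $V$, the point $x$ together with at most $b-1$ unpicked features of $R$ forms a group that ranks above the group picked.

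**Step 2: Three estimates for fixed hidden sets.**

(a) Except with probability $L^{\varphi-\psi+o(1)}$, we have $\nu(A(V_D(\emptyset)))\le L^{\psi-1}$.

To see this, add a new false feature to the pool. If it falls in $A(V_D(\emptyset))$, the enlarged stopped run picks it. By exchangeability of the false features, this has probability at most $(f+b)/(L-K)$. Markov's inequality finishes the argument, which is that of the sampling lemma [14].

(b) Except with probability $L^{-M}$, for all $U\subseteq G_0$ with $|U|\le M$, the mean of $Q_{0,U}$ has norm at most
$$\big(\sqrt n+2\sqrt{M\log L}\big)/\sqrt{v_0(U)}.$$
This follows from Gaussian concentration and a union bound over at most $L^M$ sets.

(c) Except with probability $1/L$, the following holds. Let $\ell<D$ and $U\subseteq G_\ell$, and put $U'=U\cap G_{\ell+1}$ and $A=A(V_\ell(U))$. If $|U|\le m_\ell$ and $v_{\ell+1}(U')\ge v2^{-\ell}/8$, then
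$$Q_{\ell+1,U'}(A)\le e^{1/D}\,Q_{\ell,U}(A)^{D/(D+1)} .$$

To prove this, condition on $y$ and the features in $V_\ell(U)$, which fixes $A$. Since $V_\ell(U)\subseteq V_{\ell+1}(U')$, the two laws have the form required in (3), with $\rho^2\le1/v_{\ell+1}(U')$. Take $p=1+1/D$ and $r=1+v2^{-\ell}/(8D)$. By (3) and Markov's inequality, the failure probability is at most $e^{-r/D}$. This is at most $L^{-2m_\ell}$, because $v\ge128D^3M\log L$. There are at most $L^{m_\ell}$ sets $U$, and $m_\ell\ge D$. The total is therefore at most $DL^{-D}\le1/L$.

**Step 3: Good hidden sets for fixed data.** Suppose that $i\in C([L])$. Let $P$ be the other members of the group in which $i$ is picked. Put $T=C([L]\setminus\{i\})\cap W$ and $U_\ell=T\cap G_\ell$. Call the hidden sets *good* if

- $P\cap G_0=\emptyset$;
- $|U_\ell|\le m_\ell$ for $\ell<D$, and $U_D=\emptyset$;
- $v_0(U_0)\ge(1-2\eta)v$, and $v_\ell(U_\ell)\ge v2^{-\ell}/4$ for all $\ell\le D$.

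The first condition has probability at least $\eta^b$. Condition on it. By Markov's inequality, the second fails with probability at most $D/(8D)+1/8=1/4$.

The variable $v_\ell(U_\ell)$ has mean at least $(1-\eta)2^{-\ell}(v-2M)$ and variance at most $2^{-\ell}v$. By Chebyshev's inequality, the third condition fails with probability $O(2^D/v)=o(1)$. So the hidden sets are good with probability at least $\eta^b/2$.

**Step 4: Combining the estimates.** Suppose that $i\in C([L])$, the hidden sets are good, and (a)–(c) hold. Every pool $V_\ell(U_\ell)$ contains $C([L]\setminus\{i\})$. By Lemma 4, these pools give the same stopped run, and hence the same region $A$. That run agrees with the full run until $i$ is picked, and $P\subseteq R$. Thus $x_i\in A$.

By (a), (b), Lemma 1 and the choice of $\eta$, we have $Q_{0,U_0}(A)\le L^{-c_1}$ for a constant $c_1>0$. Applying (c) $D$ times, and using $(D/(D+1))^D\ge1/e$, gives $Q_{D,\emptyset}(A)\le eL^{-c_1/e}$.

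For fixed hidden sets, $Q_{D,\emptyset}(A(V_D(\emptyset)))$ is the conditional probability that $x_i\in A(V_D(\emptyset))$. The chance that this event occurs while its conditional probability is at most $eL^{-c_1/e}$ is itself at most $eL^{-c_1/e}$. Therefore
$$\tfrac12\eta^b\,\mathbb P(i\in C([L]))\le eL^{-c_1/e}+L^{\varphi-\psi+o(1)}+2/L .$$
Since $\eta^{-b}=L^{o(1)}$, this proves (10). ∎

## Appendix C. Proof of Theorem 10

Fix $\varphi$ with $\max\{0,1-\alpha\}<\varphi<1/d$, and put $\varepsilon=g^2/\sqrt{\log L}$. Call $I$ *admissible* if $S\not\subseteq I$ and $|I\setminus S|\le L^\varphi$. Call it *early* if, in addition, $|I\cap S|\le\varepsilon K$. There are $e^{O(K)}$ admissible sets and $\exp\{O(Kg^4/\sqrt{\log L})\}=e^{o(K)}$ early sets. Throughout, $J=S\setminus I$ and $k=|J|$.

We use an observation of Fletcher and Rangan [3]. Residuals along a nested family satisfy $\langle r_I,r_{I'}\rangle=\min\{\|r_I\|^2,\|r_{I'}\|^2\}$. Their inner products with an independent standard Gaussian vector are therefore distributed as a Brownian motion $\mathsf B$ at the times $\|r_I\|^2$. We also use the maximal inequality $\mathbb P(\sup_{s\le s_0}\mathsf B(s)\ge z\sqrt{s_0})\le e^{-z^2/2}$.

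**Step 1: Norms.** For fixed admissible $I$ and $j\notin I$, both $\|r_I\|/\sqrt{k+\sigma^2}$ and $\|P_I^\perp x_j\|$ have the $\chi_{n-|I|}$ distribution. By concentration and a union bound, whp they all equal $\sqrt n+O(\sqrt K)$. For early sets, they all equal $\sqrt n+o(\sqrt K)$. The relative errors are thus $O(1/a)$ and $o(1/a)$, respectively.

**Step 2: Early sets.** Fix an early $I$, and condition on $y$ and the features outside $J$. This fixes $r_I=P_I^\perp u_J$. By (2), the variables $\theta_jz_j(I)$, $j\in J$, are jointly Gaussian with common mean
$$\mu_I=\|r_I\|/(k+\sigma^2),$$
variance $1-1/(k+\sigma^2)$, and negative correlations.

By Slepian's inequality, the probability that all of them lie below a given level is at most its value under independence. Hence
$$\mathbb P\Big(\max_{j\in J}\theta_jz_j(I)<\mu_I+g-\delta/4\Big)\le e^{-k\Phi(-g+\delta/8)}\le\exp\Big\{-\frac{cKe^{\delta g/8}}{g\sqrt{\log L}}\Big\}$$
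for a constant $c>0$. Since $e^{\delta g/8}/g^5\to\infty$, we may take a union bound over all early sets. Step 1 gives $\mu_I\ge a-o(1)$. So whp every early $I$ satisfies $\max_{j\in J}|z_j(I)|\ge a+g-\delta/2$.

**Step 3: Later sets.** Fix a nonempty $J\subseteq S$. By (2),
$$\sum_{j\in J}\theta_jx_j=\frac k{k+\sigma^2}u_J+\zeta .$$
Here $\zeta$ is centered and isotropic Gaussian, with variance at most $k$ per coordinate, and it is independent of the run on the pool $[L]\setminus J$. By Lemma 4, that run visits every set $I$ of the actual run with $S\setminus I=J$.

Apply the maximal inequality to $-\langle\zeta,r_I\rangle$. Take $z^2=2k\log(eK\log L/k)$, and let $s_0=(1+o(1))n(k+\sigma^2)$ be the upper bound on $\|r_I\|^2$ from Step 1. The total failure probability over all $J$ is at most
$$\sum_{k\ge1}\binom Kk\Big(\frac{eK\log L}k\Big)^{-k}\le\sum_{k\ge1}(\log L)^{-k}=o(1).$$
A maximum is at least an average. So whp every admissible set visited by the actual run satisfies
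$$\max_{j\in J}|z_j(I)|\ge(1-O(1/a))\sqrt{\frac n{k+\sigma^2}}-(1+o(1))\sqrt{2\log\frac{eK\log L}k}. \tag{11}$$

If $K/\log L\le k\le(1-\varepsilon)K$, the first term is at least $a+c'g^2$ for a constant $c'>0$, and the second is $O(g)$. If $k<K/\log L$, the right side of (11), divided by $\sqrt{2\log L}$, has lower limit at least $\sqrt{\alpha(1+\lambda)}-1/\sqrt d$. This exceeds $\sqrt\alpha$ by (5). In both cases, $\max_{j\in J}|z_j(I)|\ge a+2g$.

**Step 4: Counting false picks.** Steps 1–3 give an event $\mathcal H$ of probability $1-o(1)$ with the following property. Under either rule, every feature $j$ picked at an admissible set $I$ satisfies
$$\min\{|z_j(I)|,|\tilde z_j(I)|\}\ge\tau:=a+g-2\delta/3, \tag{12}$$
and $n/2\le\|r_I\|^2\le2nv$.

Fix a false feature $j$. Until $j$ is picked, the run agrees with the run on $[L]\setminus\{j\}$, which is independent of $x_j$. The probability that $\mathcal H$ holds and $j$ is picked at an admissible set is therefore at most
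$$\mathbb P\Big(\sup_{n/2\le s\le2nv}|\mathsf B(s)|/\sqrt s\ge\tau\Big)=O(\tau^2\log L)\,e^{-\tau^2/2}.$$
For the last bound, cover the range by $O(\tau^2\log L)$ intervals with endpoint ratio $1+\tau^{-2}$, and apply the maximal inequality on each.

Summing over $j$, the expected number of such false picks on $\mathcal H$ is
$$O(L\log^2L)\,e^{-\tau^2/2}=o(f(-\delta)).$$
By Markov's inequality, whp there are fewer than $f(-\delta)$ of them. Since $f(-\delta)=L^{1-\alpha+o(1)}<L^\varphi$, the run stays admissible until it covers $S$. Thus $F<f(-\delta)$ whp. ∎
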